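# Asynchronous Cost Collection With Random Delays: A Counterexample and a Short Proof of a Corrected Reduction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Katsikopoulos and Engelbrecht stated that a discounted Markov decision process (MDP) with random delays reduces to an MDP without delays, in which costs are collected when observations arrive and the discount factor is adjusted. We show by a five-state example that this theorem is false as stated, and we give a short proof of a corrected version. We keep their assumptions: observations arrive in order; the waits between them are bounded, independent, identically distributed, and independent of the system; costs carry no extra information; and discounting is applied once per action. The corrected reduction has the same states, collection rule, and form of discount equation, but the MDP without delays uses an exponentially reweighted distribution of waits. The proof is one change of measure. The theorem for constant delays holds unchanged.**

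***Index Terms*—Asynchronous cost collection, change of measure, delays, Markov decision processes (MDPs).**

## I. Introduction

A Markov decision process (MDP) [1] consists of a finite state space $S$, an action set $A$, transition probabilities $p_u(s'|s)$, and a bounded cost function $g(s,u)$. The decision maker minimizes the expected total cost over an infinite horizon, with discount factor $0<\gamma<1$. Policies may be randomized and may depend on the observed history. If $A$ is infinite, the data and the policies are assumed measurable.

In an MDP with delays, states are seen late, actions take effect late, or costs are collected late. We call such a problem *reducible* to an ordinary MDP if the two have the same policies and, at each initial state, their total costs are related by an increasing affine map that does not depend on the policy. They then rank all policies alike. In a discounted MDP with countably many states, finitely many actions, and bounded costs, some deterministic stationary policy is optimal from every initial state [1, Sec. 6.2]. For finite $A$, a reduction therefore also shows that the state of the ordinary MDP suffices for optimal control.

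Altman and Nain [2] reduced constant observation delays, and Bertsekas [3] constant action delays, by adding pending actions to the state. Katsikopoulos and Engelbrecht [4] introduced *asynchronous cost collection*, which removes the conditional expectation from the cost function of [2]. Their Result 1 treats constant delays. Their main theorem, Result 2, treats a random wait $D$ between successive observations. It asserts that each cost may be collected when the corresponding observation arrives, provided that $\gamma$ is replaced by the root $\gamma_D\in(0,1)$ of

$$E\big[\gamma_D^{\,D+1}\big]=\gamma. \tag{1}$$

Two later arguments are closely related. Nath, Baranwal, and Khadilkar [5, Th. 1] give a short one for a different model, which allows observations out of order. Like the proof in [4], it factors a random discount out of an expected cost. Chen *et al.* [6, Prop. 3.1] prove an equivalence for observations that arrive in order, but for an undiscounted finite horizon, where collection times do not affect the total. We know of no earlier counterexample to, or correction of, [4, Result 2].

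We do not prove that theorem as stated, because it is false. Actions depend on which observations have arrived, so costs and collection times are dependent. Conditioning on the waits handles this dependence and also shortens the argument. It needs no intermediate MDP with conditional expected costs, no appeal to the reductions of [2] and [3], and no division into cases. The tool is the classical exponential change of measure [7, Ch. XIII]. Trading transition probabilities against a discount factor is also an old idea, familiar from the Hoffman–Veinott transformation [8], [9].

Section II fixes the notation and recovers the theorem for constant delays. Section III proves the corrected theorem for bounded independent waits, identifies cases in which the original statement holds, and gives the counterexample. Section IV is a summary.

## II. Constant Delays

We number actions in the order in which the system applies them. Let $x_0$ be the most recently observed state at stage $0$, let $u_j$ be the action applied to $x_j$, and write

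$$x_{j+1}=F(x_j,u_j,\xi_j),\qquad G_j=g(x_j,u_j).$$

Here the $\xi_j$ are independent and uniform on $[0,1]$, and $F(s,u,\xi_j)$ has law $p_u(\cdot|s)$. Let $\omega$ consist of all the $\xi_j$ and the independent random numbers used by the policy. The total cost of a policy $\pi$, given the initial information $I$, is

$$J^\pi(I)=E\Big[\sum_{j\ge0}\gamma^jG_j\Big]. \tag{2}$$

The objective in [4] omits the first $h$ terms, which were induced before stage $0$. It is $V^\pi=E[\sum_{j\ge h}\gamma^{j-h}G_j]$. The actions in the omitted terms are part of $I$, so $J^\pi=b(I)+\gamma^hV^\pi$ with $b(I)$ independent of $\pi$. We may thus use (2) throughout. This index shift is the idea of [4, Sec. II].

Cost delay enters [4] only through an assumption ensuring that collected costs reveal nothing new. We make the same assumption. Policies therefore use only the observed states, their arrival times, and past actions.

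### A. No Action Delays

Let the observation delay be $o$. At stage $t$, the decision maker has seen $x_0,\ldots,x_t$ and selects $u_{t+o}$. Put

$$I_t=(x_t,u_t,\ldots,u_{t+o-1})\in S\times A^o.$$

Neither the observed history nor the selected action involves $\xi_t$. Given both, $x_{t+1}$ therefore has law $p_{u_t}(\cdot|x_t)$, and the remaining entries of $I_{t+1}$ are known. Thus $I_t$ is the state of an MDP. Give this MDP the one-stage cost $g(x_t,u_t)$ and the discount factor $\gamma$, and call it $M_o$. Its total cost is exactly (2), which proves the following.

*Lemma 1:* An MDP with constant observation delay $o$, no action delay, and cost delay $c\ge o$ is reducible to $M_o$.

### B. Action Delays

Now let the action $a_t$ selected at stage $t$ take effect at stage $t+a$, and let $s_t$ be the system state at stage $t$. Then $x_t=s_{t-o}$ and $u_t=a_{t-o-a}$. At stage $t$, the decision maker has seen $x_0,\ldots,x_t$ and selects $u_{t+o+a}$. This is the preceding situation with $o+a$ in place of $o$, so we recover [4, Result 1].

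*Result 1:* An MDP with constant observation delay $o$, action delay $a$, and cost delay $c\ge o$ is reducible to $M_{o+a}$.

## III. Random Delays

We recall the stochastic delayed MDP (SDMDP) of [4]. States are reported in order, and $x_{j+1}$ is reported at the end of stage

$$T_j=j+D_0+\cdots+D_j.$$

The *waits* $D_j$ are independent of each other and of $\omega$. For $j\ge1$, they have a common law $\mu$ on $\{0,1,\ldots\}$. If the first wait has already lasted $r$ stages at stage $0$, its remainder $D_0$ has law

$$\mu_r(d)=\frac{\mu(r+d)}{\bar\mu(r)},\qquad\text{where }\ \bar\mu(r)=\sum_{d\ge r}\mu(d)>0.$$

At each stage, the decision maker appends one action to the list $w$ of actions whose outcomes are unreported, with one exception. If a stage ends with $m$ actions in $w$, selection *freezes* until $w$ is empty. In the notation of [4], $m=n-2$. We allow any $1\le m\le\infty$. Whether or not selection is frozen, $w$ is nonempty when a report is due, so $u_j$ has been selected by stage $T_j$.

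As in [4], the objective discounts once per action. We write it as $J^\pi_{\mu,\gamma}$ to display the wait law and the discount factor in (2).

### A. No Action Delays

Here $\mu$ is the law of the observation wait $O$. The information state is $I=(s,r,w,f)$, where $s$ is the last reported state, $r$ is the number of stages waited since that report, and $f$ records whether selection is frozen.

This is again the state of an MDP. While $x_{j+1}$ is awaited, the history and the selected action do not involve $\xi_j$, and they reveal about the current wait only that it has not yet ended. Given both, a report therefore arrives in the current stage with probability $\mu(r)/\bar\mu(r)$. It carries $s'$ with probability $p_u(s'|s)$, where $u$ is the first entry of $w$ after selection. On a report, $s$ becomes $s'$, $r$ becomes $0$, and $u$ leaves $w$. Otherwise, $r$ increases by one.

Let $M(\mu,\beta)$ be the MDP with these transitions and discount factor $\beta$, in which a transition costs $g(s,u)$ if it brings a report and zero otherwise. Its total cost is

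$$Q^\pi_{\mu,\beta}(I)=E_\mu\Big[\sum_{j\ge0}\beta^{T_j}G_j\Big].$$

Booking each cost at the start of the next stage, as in [4], only multiplies this total by $\beta$. The claim of [4, Lemma 2] is that the SDMDP is reducible to $M(\mu,\gamma_D)$.

Two wait laws with the same support give the same information states and the same policies. We may therefore compare a single policy under both.

*Lemma 2:* Let $\mu$ and $\nu$ be wait laws, and let $\beta,\gamma\in(0,1)$ satisfy

$$\beta^{d+1}\nu(d)=\gamma\,\mu(d)\qquad\text{for all }d\ge0. \tag{3}$$

Then, for every policy $\pi$ and every initial state $I=(s,r,w,f)$,

$$Q^\pi_{\nu,\beta}(I)=\kappa_r\,J^\pi_{\mu,\gamma}(I),\qquad \kappa_r=\frac{\gamma\,\bar\mu(r)}{\beta^{r+1}\,\bar\nu(r)}>0.$$

*Proof:* Since $u_j$ has been selected by stage $T_j$, the cost $G_j$ is a function of $\omega$ and $D_0,\ldots,D_j$. Fix these waits at $d_0,\ldots,d_j$, and let $\phi_j(d_0,\ldots,d_j)$ be the mean of $G_j$ over $\omega$. This function does not depend on the wait law. By (3), $\beta^d\nu_r(d)=\kappa_r\mu_r(d)$. Hence

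$$
\begin{aligned}
E_\nu\big[\beta^{T_j}G_j\big]
&=\sum_{d_0,\ldots,d_j}\phi_j(d_0,\ldots,d_j)\;\beta^{d_0}\nu_r(d_0)\prod_{i=1}^j\beta^{d_i+1}\nu(d_i)\\
&=\sum_{d_0,\ldots,d_j}\phi_j(d_0,\ldots,d_j)\;\kappa_r\mu_r(d_0)\prod_{i=1}^j\gamma\mu(d_i)
\;=\;\kappa_r\gamma^jE_\mu[G_j].
\end{aligned}
$$

Now sum over $j$. The series converge absolutely because $g$ is bounded and $T_j\ge j$. ■

### B. Action Delays

In the model of [4, Sec. III-B], an action waits $AC$ stages to take effect, and its outcome then waits $O$ stages to be observed. The two waits are independent and bounded, and the wait between reports is their sum $D=O+AC$. From now on, $\mu$ is the law of $D$. The claim of [4, Result 2] is again that the SDMDP is reducible to $M(\mu,\gamma_D)$. The correct statement is as follows.

*Result 2:* Consider the SDMDP above, with bounded wait $D=O+AC$, any cap $m$, and cost delay $C$ satisfying $\Pr(O\le C)=1$. There is a unique $\beta\in(0,1)$ for which

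$$\nu(d)=\gamma\,\beta^{-(d+1)}\mu(d)$$

is a probability law. The SDMDP is reducible to $M(\nu,\beta)$, and $\sum_d\nu(d)\beta^{d+1}=\gamma$.

*Proof:* As $\beta$ increases from $0$ to $1$, the finite sum $\sum_d\gamma\beta^{-(d+1)}\mu(d)$ decreases continuously and strictly from $\infty$ to $\gamma$. It therefore equals $1$ exactly once. For that $\beta$, (3) holds and Lemma 2 gives the reduction. Summing (3) over $d$ gives the last assertion. ■

Thus, equation (1) survives, but it must hold under the reweighted law $\nu$. This law is only a computational device. A policy computed from $M(\nu,\beta)$ is used unchanged in the real system.

Boundedness was needed only to find $\beta$. For the geometric law $\mu(d)=p(1-p)^d$, the reduction holds with $\beta=1-p+\gamma p$ and with $\nu$ geometric of parameter $\gamma p/\beta$.

Lemma 2 also identifies the problem that the MDP of [4] solves. By (1), $\tilde\mu(d)=\gamma_D^{\,d+1}\mu(d)/\gamma$ is a probability law. Applying the lemma with $(\tilde\mu,\mu)$ in place of $(\mu,\nu)$ gives

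$$Q^\pi_{\mu,\gamma_D}(I)=\tilde\kappa_r\,J^\pi_{\tilde\mu,\gamma}(I), \tag{4}$$

where $\tilde\kappa_r>0$ does not depend on $\pi$. So $M(\mu,\gamma_D)$ plans for the law $\tilde\mu$, which gives extra weight to short waits.

It follows that the conclusion of [4] holds on any class of policies for which $J^\pi_{\tilde\mu,\gamma}=J^\pi_{\mu,\gamma}$. Two cases are worth recording.

1. If $D$ is constant, then $\tilde\mu=\mu$, and the conclusion holds for all policies.
2. Suppose the model is changed so that there is no cap and an action is selected only when $r=0$, that is, once per report. This is one reading of the embedded process mentioned at the end of [4, Sec. III]. Each $u_j$ is still selected by stage $T_j$, so Lemma 2 and (4) remain valid. Under a stationary policy, the sequence $(x_j,u_j)$ does not depend on the waits. In this variant, the conclusion therefore holds for all stationary policies.

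### C. A Counterexample

In the model actually specified in [4], actions continue to be selected while a report is awaited. We now show that the original claim fails there, and that no other constant discount factor depending only on $\gamma$, $\mu$, and $m$ repairs it. The construction asks the decision maker to guess a random outcome that may not yet have been reported. A similar device is used in [6] to compare constant delays.

*Result 3:* Let $D$ be bounded and nonconstant, with law $\mu$ and least possible value $e$, and let $m\ge e+2$. For any $\gamma,\beta\in(0,1)$, there are a finite two-action system and an initial state from which no policy is optimal for both the SDMDP and $M(\mu,\beta)$.

*Proof:* Put $\delta=\sum_d\beta^{d+1}\mu(d)$ and $\lambda(d)=\beta^{d+1}\mu(d)/\delta$. By Lemma 2, $Q^\pi_{\mu,\beta}$ is a fixed positive multiple of $J^\pi_{\lambda,\delta}$. Since $D$ is nonconstant, $\delta<\beta^{e+1}$, and hence $\lambda(e)>\mu(e)$. Choose $\theta$ with

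$$1-\lambda(e)<\theta<1-\mu(e). \tag{5}$$

Let $A=\{0,1\}$. From the starting state, action $0$ leads to $(*,1)$, while action $1$ leads to $(0,1)$ or $(1,1)$ with equal probability. Under either action, $(z,i)$ leads to $(z,i+1)$ for $i\le e$, and $(z,e+1)$ leads to an absorbing state. The only nonzero costs are

$$g\big((*,e+1),u\big)=\theta,\qquad g\big((z,e+1),u\big)=2\quad\text{for }z\in\{0,1\},\ u\ne z.$$

The first action thus chooses between paying $\theta$ and having to guess a fair bit $z$.

Start with $r=0$ and $w$ empty. Since $m\ge e+2$, no freeze occurs before the guess $u_{e+1}$ is made at stage $e+1$. If $D_0=e$, the bit has been reported by then and can be guessed at no cost. Otherwise nothing has been reported, and every guess has expected cost $1$.

The least values of $J^\pi_{\mu,\gamma}$ with first action $0$ and with first action $1$ are therefore

$$\gamma^{e+1}\theta\qquad\text{and}\qquad\gamma^{e+1}\big(1-\mu(e)\big).$$

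For $J^\pi_{\lambda,\delta}$, they are $\delta^{e+1}\theta$ and $\delta^{e+1}(1-\lambda(e))$. By (5), every optimal policy for the SDMDP begins with action $0$, and every optimal policy for $M(\mu,\beta)$ begins with action $1$. ■

A five-state instance can be checked without Lemma 2. Let $O$ be uniform on $\{0,1\}$, and take $AC=0$, $C=O$, $m\ge3$, $\gamma=3/8$, and $\theta=5/12$. Then (1) gives $\gamma_D=1/2$, and $E[\gamma_D^{\,D}]=3/4$. Only $G_1$ can be nonzero, and it is collected at $T_1=1+D_0+D_1$. The least total costs are as follows.

| First action | SDMDP | $M(\mu,\gamma_D)$ |
|---|---|---|
| $0$ (pay) | $\frac38\cdot\frac5{12}=\frac5{32}$ | $\frac5{12}\cdot\frac12\cdot\left(\frac34\right)^2=\frac{15}{128}$ |
| $1$ (guess) | $\frac38\cdot\frac12=\frac6{32}$ | $\frac12\cdot\left(\frac12\right)^2\cdot\frac34=\frac{12}{128}$ |

The two problems rank the actions oppositely. No freeze occurs before $G_1$ is collected, so the example does not depend on how frozen stages are treated.

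The example also locates the error in the proof of [4, Lemma 2]. That proof takes the expected discounted worth of a cost to be the expected discount times the expected cost. Here, under the best guessing rule, a wrong guess occurs only after a long wait, and so it is discounted more heavily than average.

The true law $\mu$ can be retained if one allows a nonconstant discount factor, as studied for example in [10]. Discount by $\gamma$ after each report, and not at all after other transitions. Then $G_j$ has weight $\gamma^j$ on every sample path, and the total cost is (2).

## IV. Summary

For constant delays, numbering actions in the order of their application makes the reduction of [4] immediate. For random delays, the reduction stated there is false in general, because it solves a problem in which short waits are more likely than they really are.

In the same model, with bounded independent waits, observations in order, and one discount per action, reweighting the waits in the opposite direction gives an exact reduction. It keeps the augmented state, asynchronous cost collection, and a constant discount factor. A single application of (3) proves it for every policy, initial state, and cap on the number of pending actions.

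## References

[1] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.

[2] E. Altman and P. Nain, "Closed-loop control with delayed information," *Perf. Eval. Rev.*, vol. 20, pp. 193–204, 1992.

[3] D. P. Bertsekas, *Dynamic Programming: Deterministic and Stochastic Models*. Englewood Cliffs, NJ: Prentice-Hall, 1987.

[4] K. V. Katsikopoulos and S. E. Engelbrecht, "Markov decision processes with delays and asynchronous cost collection," *IEEE Trans. Automat. Contr.*, vol. 48, pp. 568–574, 2003.

[5] S. Nath, M. Baranwal, and H. Khadilkar, "Revisiting state augmentation methods for reinforcement learning with stochastic delays," in *Proc. 30th ACM Int. Conf. Information and Knowledge Management*, 2021, arXiv:2108.07555.

[6] M. Chen, J. Meng, Y. Bai, Y. Ye, H. V. Poor, and M. Wang, "Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations," arXiv:2306.01243, 2023.

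[7] S. Asmussen, *Applied Probability and Queues*, 2nd ed. New York: Springer, 2003.

[8] A. F. Veinott, Jr., "Discrete dynamic programming with sensitive discount optimality criteria," *Ann. Math. Statist.*, vol. 40, pp. 1635–1660, 1969.

[9] E. A. Feinberg and J. Huang, "Reduction of total-cost and average-cost MDPs with weakly continuous transition probabilities to discounted MDPs," arXiv:1711.06803, 2017.

[10] H. Jasso-Fuentes, J.-L. Menaldi, and T. Prieto-Rumeau, "Discrete-time control with non-constant discount factor," *Math. Meth. Oper. Res.*, vol. 92, pp. 377–399, 2020.
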